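# ROTATED GRADIENT DESCENT ON STRONGLY CONVEX LOSSES: WHEN IT IS FAST AND HOW FAST IT CAN BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The speed of temporal difference (TD) learning has been attributed to the skew-symmetric part of its update. We determine how much speed such a part provides when it is chosen without knowledge of the problem's eigenvectors. Our method adds to the exact gradient a copy turned by one fixed random rotation. It uses constant step sizes and no momentum. Consider a loss in even dimension whose Hessians lie between two fixed positive-definite matrices. Let $L$ and $m$ be the largest and the mean eigenvalue of the upper matrix, and $\mu$ and $h$ the smallest and the harmonic mean eigenvalue of the lower one. With probability $9/10$, the method halves the excess loss every $O(L/h+m/\mu)$ steps, compared with order $\kappa=L/\mu$ for gradient descent. This is $O(\sqrt\kappa)$ when all but a fraction $\kappa^{-1/2}$ of the eigenvalues are of order $\sqrt{\mu L}$. For $\mu\le h\le m\le L$, no fixed preconditioner drawn independently of the loss guarantees a better order on the class described by these four numbers (with the most extreme eigenvalue omitted from each mean). We also prove lower bounds for each individual spectrum, assuming bounded overshoot of the loss. On one family of off-policy value estimation problems, the method is polynomially faster than TD. On the delayed-reward chain, the lower bounds show that an unaligned rotation cannot account for TD's speed.

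## 1 INTRODUCTION

TD learning (Sutton, 1988) can diverge, yet it often solves value estimation problems on which gradient descent (GD) on the Bellman error is too slow (Baird, 1995). Anonymous (2025) proposed an explanation that would reach well beyond reinforcement learning (RL). A non-gradient update has a skew-symmetric part, and adding such a part to a positive-definite matrix raises the smallest real part of its spectrum. They solve the two-dimensional case, treat higher dimensions by perturbation theory, and ask how this part could be controlled to obtain a consistent speed-up.

Two obstacles separate this idea from an algorithm. First, rotation creates imaginary eigenvalues, which restrict the learning rate. A gain in continuous time therefore need not save any iterations. Second, an algorithm has to choose its rotation without knowing the eigenvectors of the Hessian. Two dimensions hide this difficulty, since a plane has only one skew-symmetric matrix up to scale.

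We overcome both obstacles and identify the quantity that replaces the condition number. Our contributions are:

- **An algorithm.** In even dimension, for losses whose Hessians lie between two fixed positive-definite matrices, a fixed random rotation replaces $L/\mu$ by $L/h+m/\mu$ (Theorem 1). The gain can be quadratic, and the loss need not be quadratic. An $O(n\log n)$ implementation in dimension $n$ costs a factor $\log n$ in iterations.
- **A matching lower bound.** No fixed random matrix, symmetric or not, guarantees a better order on the same class (Theorem 2).
- **Bounds for every spectrum.** For randomly oriented quadratics and bounded overshoot, our rate is optimal up to a constant among all skew-symmetric additions to the GD step. Arbitrary matrices can at best reach the geometric mean of $L/h$ and $m/\mu$ (Theorem 3). This separates the effect of rotation from the speed of TD.

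## 2 BACKGROUND

**Non-Gradient Iterations** We minimize $f:\mathbb R^n\to\mathbb R$, $n\ge2$, by

$$x_{t+1}=x_t-M\nabla f(x_t),\qquad M\in\mathbb R^{n\times n}.\tag{1}$$

The iteration is translation invariant, so we assume that $f$ has its minimum $0$ at the origin. For $f(x)=\frac12x^TAx$, the asymptotic convergence rate is the spectral radius $\rho(I-MA)$. GD is the case $M=\eta I$. Its best rate is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $A$.

**Temporal Difference Learning** For a Markov reward process with transition matrix $P$, discount $\gamma$ and diagonal sampling weights $\Xi$, put $Q=I-\gamma P$. In terms of the tabular value error $x$, the Bellman error is $f(x)=\frac12x^TQ^T\Xi Qx$. The expected TD update is $x_{t+1}=x_t-\eta\Xi Qx_t$. This is (1) with $M=\eta Q^{-T}$. That matrix is in general non-symmetric, and it is also built from the problem. We want to know what the first property achieves without the second.

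**Averaged Condition Numbers** For a positive-definite $A$, define

$$\operatorname{avg}(A)=\frac{\operatorname{tr}A-\lambda_{\max}(A)}{n-1}\le\frac{\operatorname{tr}A}{n}.$$

Let $\mathcal F(\mu,h,m,L)$ be the class of $C^2$ functions for which there are symmetric matrices $A_-,A_+$ with

$$\mu I\preceq A_-\preceq\nabla^2f(x)\preceq A_+\preceq LI\quad\forall x,\qquad \operatorname{avg}(A_+)\le m,\qquad\operatorname{avg}(A_-^{-1})\le 1/h.\tag{2}$$

All four parameters are positive. The matrices $A_\pm$ are unknown to the algorithm and need not commute. The ordinary arithmetic and harmonic mean eigenvalues are admissible values of $m$ and $h$. We set

$$\kappa=\frac L\mu,\qquad\kappa_{\rm rot}=\frac Lh+\frac m\mu.$$

The choice $m=L$, $h=\mu$ is always admissible and gives $\kappa_{\rm rot}=2\kappa$. Much smaller values are possible when both ends of the spectrum consist of outliers. Throughout, $c$ and $C$ denote positive absolute constants.

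## 3 THE SPEED OF A FIXED RANDOM ROTATION

Let $n$ be even and let $J$ be both orthogonal and skew-symmetric. *Rotated gradient descent* is the iteration

$$x_{t+1}=x_t-(\eta I+rJ)\nabla f(x_t).\tag{3}$$

On a quadratic, in the coordinates $A^{1/2}x$, its update matrix is $\eta A+rA^{1/2}JA^{1/2}$. This is the sum of a positive-definite and a skew-symmetric matrix, as in the model of Anonymous (2025).

### 3.1 A SOLVABLE CASE

Let $A$ have eigenvalue $a$ in a unit direction $v$ and eigenvalue $b$ in all other directions. Whatever $v$ is, the plane spanned by $v$ and $Jv$ is invariant. For $x=pv+zJv$, the iteration reads

$$p_{t+1}=(1-\eta a)p_t+rb\,z_t,\qquad z_{t+1}=(1-\eta b)z_t-ra\,p_t.$$

The coordinate $z$ accumulates past gradients $ap_t$, forgets them at the rate $\eta b$, and feeds them back into $p$. It acts as a momentum buffer stored inside the parameter vector. For $\eta$ of order $1/L$ and $b=\sqrt{\mu L}$, it forgets at a rate of order $\kappa^{-1/2}$, as in Nesterov's method.

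With many outliers, a spread-out bulk or a varying Hessian, these invariant planes disappear. The next theorem shows that the effect remains.

### 3.2 ARBITRARY SPECTRA AND NON-QUADRATIC LOSSES

Let $J_0$ be block diagonal with blocks $\pm\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and independent uniform signs. We use $J=O^TJ_0O$, with $O$ independent of $J_0$ and drawn in one of two ways:

- *Uniform rotation:* $O$ is a uniformly distributed orthogonal matrix.
- *Fast rotation:* $O=F\operatorname{diag}(\sigma)$, where $F$ is the orthogonal discrete cosine transform and $\sigma$ has independent uniform signs. This $J$ is described by $3n/2$ bits and is applied in $O(n\log n)$ operations.

**Theorem 1:** Let $n$ be even, $0<\delta\le1/2$, and let $f\in\mathcal F(\mu,h,m,L)$ be fixed before $J$ is drawn. For a sufficiently large absolute constant $C$, put $\Lambda=C\log(2/\delta)$ for the uniform rotation and $\Lambda=C\log(2/\delta)\log(2n/\delta)$ for the fast one. Run (3) with

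$$\eta=\frac1{4L},\qquad r=\frac1{8\sqrt{\Lambda Lm}}.$$

With probability at least $1-\delta$, for all $x_0$ and all $t$:

i.) $f(x_t)\le\frac53f(x_0)$.

ii.) $f(x_t)\le4\cdot2^{-t/(1041\,\Lambda\,\kappa_{\rm rot})}f(x_0)$.

**Corollary 1:** In Theorem 1, suppose that $A_+$ has at most $n/\sqrt\kappa$ eigenvalues above $2\sqrt{\mu L}$, and $A_-$ has at most $n/\sqrt\kappa$ eigenvalues below $\frac12\sqrt{\mu L}$. Then $m=3\sqrt{\mu L}$ and $h=\frac13\sqrt{\mu L}$ are admissible, and $\kappa_{\rm rot}=6\sqrt\kappa$.

**Corollary 2:** For a two-dimensional quadratic with eigenvalues $\mu\le L$, the values $m=\mu$ and $h=L$ are admissible, and $\kappa_{\rm rot}=2$.

Corollary 1 gives Nesterov's order of convergence without momentum or a step-size schedule. Corollary 2 recovers the known two-dimensional effect, and shows why it is independent of the conditioning there. The step sizes use only $L$ and $m$.

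The usual descent lemma cannot prove Theorem 1, because it requires $r=O(1/L)$. Our $r$ is larger by a factor of order $\sqrt{L/m}$, and the loss may increase in a step. Instead, we split $J=N-N^T$, with $N$ block triangular in the eigenbasis of $A_+$. Although $\|A_+^{1/2}J\|^2=\lambda_{\max}(A_+)$, the triangular half satisfies $\|A_+^{1/2}N\|^2\le\Lambda m$. Subtracting $r\langle\nabla f,N\nabla f\rangle$ from the loss removes the other half from the descent inequality. The same splitting for $A_-^{-1}$ then turns descent into a linear rate.

The order of the choices matters. A Hessian chosen after $J$ could equal $\mu I$ on an invariant plane of $J$, and the rate would be no better than $1-\eta\mu$.

## 4 THE LIMITS OF NON-GRADIENT UPDATES

### 4.1 OPTIMALITY AMONG ALL FIXED MATRICES

A more elaborate $M$ could be indefinite, very large or far from normal. None of this improves the guarantee.

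**Theorem 2:** Let $n\ge2$, $\mu\le h\le m\le L$ and $0<\varepsilon\le1$. Let $M$ be a random real matrix with any distribution, which may depend on these parameters. Suppose that for every quadratic $\frac12x^TAx$ in $\mathcal F(\mu,h,m,L)$,

$$\Pr\big[\rho(I-MA)\le1-\varepsilon\big]\ge\tfrac9{10}.$$

Then $1/\varepsilon\ge c\,\kappa_{\rm rot}$.

Together with Theorem 1, this determines the best guarantee of (1) up to an absolute constant, in every even dimension and for all such parameters.

The bound extends to rules $x_{t+1}=x_t-\Psi(\nabla f(x_t))$ for which $\Psi(0)=0$ and $\Psi$ is differentiable at $0$. If $\|x_t\|\le K(1-\varepsilon)^t\|x_0\|$ for all $t$ and all small $x_0$, differentiating at $x_0=0$ gives $\rho(I-\Psi'(0)A)\le1-\varepsilon$. Sign-based rules are not covered.

### 4.2 BOUNDS FOR EVERY SPECTRUM

We now give the algorithm all eigenvalues and hide only the eigenvectors. We also account for overshoot of the loss, through a constant $K$.

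**Theorem 3:** Let $n\ge2$, $a_1\ge\dots\ge a_n>0$ and $A=\sum_ja_ju_ju_j^T$, where $(u_j)$ is a uniformly random orthonormal basis. Put $L=a_1$, $\mu=a_n$, $m=\operatorname{avg}(A)$ and $1/h=\operatorname{avg}(A^{-1})$. Let $M$ be independent of the basis, and let $K,T\ge1$. Suppose that with probability at least $1/2$, iteration (1) on $f(x)=\frac12x^TAx$ satisfies

$$f(x_t)\le K^2e^{-2t/T}f(x_0)\qquad\forall x_0,\ \forall t.\tag{4}$$

Then:

i.) $T\ge cK^{-2}\sqrt{(L/h)(m/\mu)}$.

ii.) If $M=\eta I+S$ with $S$ skew-symmetric, then $T\ge cK^{-2}\kappa_{\rm rot}$.

In even dimension, the uniform rotation satisfies (4) with $K=2$ and $T=O(\kappa_{\rm rot})$. For bounded $K$, it is therefore optimal up to a constant on every spectrum among skew-symmetric additions to GD. It is optimal among all matrices whenever $L/h$ and $m/\mu$ have the same order. For a single spectrum on which these orders differ, we do not determine the best general matrix.

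### 4.3 THE RESULTING PICTURE

For quadratics in even dimension, bounded overshoot, and a skew-symmetric addition chosen without knowledge of the eigenvectors, the theorems give the following account.

1. The best speed-up over GD has order $\kappa/\kappa_{\rm rot}$, that is, order $\min\{L/m,\ h/\mu\}$.
2. The ratio $L/m$ limits how much rotation the discrete iteration tolerates. It is large when the top eigenvalues are outliers.
3. The ratio $h/\mu$ limits how much rotation can help the slowest directions. It is large when the bottom eigenvalues are outliers.
4. If either ratio is bounded, so is the speed-up, however large the condition number.

## 5 EXAMPLES

Both examples are calculations for expected updates with constant step sizes.

**Unevenly Sampled States** Let $H=1/(1-\gamma)\ge2$. Divide an even number $n$ of states into classes of size $s\ge H^2$. Each state moves to a uniformly random state of its class. One state per class has sampling weight $H^2$, and the others have weight $1$. Then $Q$ is symmetric, with eigenvalue $1/H$ of multiplicity $n/s$ and all other eigenvalues equal to $1$. The Hessian $A=Q\Xi Q$ satisfies

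$$H^{-2}I\preceq A\preceq H^2I,\qquad\operatorname{tr}A\le\operatorname{tr}\Xi\le2n,\qquad\operatorname{tr}A^{-1}\le\operatorname{tr}Q^{-2}\le2n.$$

We may therefore take $\kappa_{\rm rot}=4H^2$.

The diagonal entry at a heavily weighted state gives $\lambda_{\max}(A)\ge H^2/2$, and the constant vector gives $\lambda_{\min}(A)\le2/H^2$. The TD matrix $\Xi Q$ is similar to both $\Xi^{1/2}Q\Xi^{1/2}$ and $Q^{1/2}\Xi Q^{1/2}$. The same two tests, applied to these matrices respectively, show that its eigenvalues range from at most $2/H$ to at least $H^2/2$.

Asymptotically, each halving of the error thus takes $\Omega(H^4)$ steps for GD and $\Omega(H^3)$ steps for TD. With a uniform rotation, it takes $O(H^2)$ steps with probability $9/10$.

**The Delayed-Reward Chain** For the chain $n\to n-1\to\dots\to1\to\text{terminal}$ of Anonymous (2025), we have $\Xi=I$ and $Q=I-Z$, where $Z$ is the nilpotent shift. The eigenvalues of $Q^TQ$ are $4\sin^2\frac{(2j-1)\pi}{4n+2}$ for $j=1,\dots,n$, which have order $j^2/n^2$. Hence $L/h=\Theta(n)$ and $m/\mu=\Theta(n^2)$.

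TD with $\eta=1$ maps the residual $Qx$ to $ZQx$. Its loss never increases and vanishes after $n$ steps, so it satisfies (4) with $K=e$ and $T=n$. This remains true for a uniformly random orthogonal feature matrix. In that representation, Theorem 3 shows for bounded $K$ that every $M$ independent of the features needs $T=\Omega(n^{3/2})$. Every such skew-symmetric addition to GD needs $T=\Omega(n^2)$, the same order as GD itself.

On this problem, being a non-gradient method does not explain the speed of TD. It depends on the alignment of $Q^{-T}$ with the Hessian.

## 6 RELATED WORK

Our question comes from Anonymous (2025), whose analysis supplies the two-dimensional case. Other accounts of TD's speed compare its spectrum with that of residual gradients (Schoknecht & Merke, 2003) or view it as a splitting of a gradient (Liu & Olshevsky, 2021).

Skew-symmetric drift is an established way to accelerate diffusions (Hwang et al., 1993). Lelièvre et al. (2013) show that a drift constructed from $A$ attains the continuous-time rate $\operatorname{tr}A/n$. Futami et al. (2021) bring the perturbed flow to strongly convex optimization and discretize it by combining Euler and leapfrog steps. The idea of adding $J\nabla f$ belongs to this literature. Our contribution is the sharp iteration count of the plain explicit step for a rotation independent of the loss.

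Acceleration without momentum has been obtained by varying the step size. Chebyshev steps reach order $\sqrt\kappa$ on quadratics (Young, 1953). Silver steps reach order $\kappa^{0.7865}$ on all smooth strongly convex functions (Altschuler & Parrilo, 2025). Theorem 1 uses a constant step and needs the spectral structure in (2) to gain anything. Lower bounds for stationary methods with scalar or diagonal step matrices appear in Arjevani et al. (2016). Theorem 2 allows arbitrary random matrices.

Our proofs borrow several techniques. Correcting an energy by a cross term is standard in hypocoercivity (Villani, 2009). The fast rotation uses the randomized transforms of Ailon & Chazelle (2009), analyzed as in Tropp (2011). Deriving stability limits from the values omitted by a holomorphic function comes from simultaneous stabilization (Blondel, 1994).

## 7 CONCLUSION

On the class (2), in even dimension, a fixed random rotation replaces the condition number by $L/h+m/\mu$. For $\mu\le h\le m\le L$, no fixed matrix drawn independently of the loss guarantees a better order. Rotation is thus a source of acceleration in its own right, which can outperform TD on some problems and cannot reproduce its speed on others.

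Our results assume exact gradients and Hessian bounds that do not vary with $x$. Sampled gradients, and losses whose outlying directions move during training, remain open.

## A MATHEMATICAL PROOFS

### A.1 THEOREM 1 AND ITS COROLLARIES

**Lemma 1:** Let $A$ be a fixed positive-definite matrix, and let $J$ and $\Lambda$ be as in Theorem 1. With probability at least $1-\delta/2$, there is a real matrix $N$ with $J=N-N^T$ and $\|A^{1/2}N\|^2\le\Lambda\operatorname{avg}(A)$.

**Proof:**

**Compressions of $J$** We first show that every fixed $U\in\mathbb R^{n\times k}$ with orthonormal columns satisfies

$$\Pr\Big[\|U^TJU\|^2>\frac{\Lambda k}{4n}\Big]\le\frac\delta{2k}.\tag{5}$$

For the uniform rotation and fixed unit vectors $x,y$, the vector $Jy$ is uniform on the unit sphere of $y^\perp$. Hence $\Pr[|\langle x,Jy\rangle|>t]\le2e^{-nt^2/4}$. The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. The norm of a bilinear form is at most twice its maximum modulus on pairs of net points. Therefore

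$$\Pr[\|U^TJU\|>2t]\le2\cdot81^ke^{-nt^2/4},$$

which gives (5).

For the fast rotation, we use two inequalities for independent uniform signs.

- A convex $\ell$-Lipschitz function of the signs exceeds its mean by $\ell t$ with probability at most $e^{-t^2/8}$ (Ledoux's inequality; see Tropp, 2011).
- For fixed $k\times k$ matrices with $\sum_pZ_p^TZ_p\preceq\nu I$ and $\sum_pZ_pZ_p^T\preceq\nu I$, we have $\Pr[\|\sum_p\pm Z_p\|\ge t]\le2ke^{-t^2/(2\nu)}$ (Tropp, 2012).

Let $v_i^T$ be the rows of $OU$. The entries of $F$ have modulus at most $\sqrt{2/n}$. Thus $\|v_i\|$ is a convex $\sqrt{2/n}$-Lipschitz function of $\sigma$, and $\mathbb E\|v_i\|^2\le2k/n$. With probability at least $1-\delta/(4k)$,

$$b:=\max_i\|v_i\|^2\le C\,\frac{k+\log(2n/\delta)}n.$$

Now $U^TJU=\sum_p\pm Z_p$, where $Z_p=v_{2p}v_{2p-1}^T-v_{2p-1}v_{2p}^T$ is skew-symmetric. Since $\sum_iv_iv_i^T=I$, we have $\sum_p\|Z_px\|^2\le2b\|x\|^2$ for all $x$. Given $\sigma$, the second inequality yields $\|U^TJU\|^2\le Cb\log(2k/\delta)$ with probability at least $1-\delta/(4k)$. Then (5) follows from

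$$\big(k+\log(2n/\delta)\big)\log(2k/\delta)\le Ck\log(2/\delta)\log(2n/\delta).$$

**Triangular Splitting** Work in an eigenbasis of $A$, with eigenvalues $a_1\ge\dots\ge a_n$. Group the indices into blocks $I_p=\{j\le n:2^p\le j<2^{p+1}\}$ for $0\le p\le\log_2n$. Let $N$ equal $J$ below the diagonal blocks, $J/2$ on them, and $0$ above them. Then $J=N-N^T$.

Block row $0$ of $N$ vanishes because $J_{11}=0$. For $p\ge1$, let $J^{(p)}$ be the leading principal submatrix of $J$ of size $k_p=\min(n,2^{p+1}-1)$. Block row $p$ of $N$ arises from $J^{(p)}$ by selecting rows, halving some columns and appending zero columns. Its norm is therefore at most $\|J^{(p)}\|$.

Apply (5) to every $J^{(p)}$. As $k_p\ge2^p$, the total failure probability is at most $\delta/2$. Summing the squared norms of the block rows gives

$$\|A^{1/2}N\|^2\le\sum_{p\ge1}a_{2^p}\|J^{(p)}\|^2\le\frac\Lambda n\sum_{p\ge1}2^{p-1}a_{2^p}\le\frac\Lambda n\sum_{j\ge2}a_j\le\Lambda\operatorname{avg}(A).$$

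The third step compares $2^{p-1}a_{2^p}$ with the sum of $a_j$ over $2^{p-1}<j\le2^p$. ∎

**Proof of Theorem 1:**

Put $\alpha=\Lambda m$, $\beta=\Lambda/h$ and $\Gamma=\alpha/\mu+L\beta=\Lambda\kappa_{\rm rot}$. Condition (2) forces $m\ge\mu$, so $\Gamma\ge1$. Define

$$\|y\|_+=\|A_+^{-1/2}y\|,\qquad\|y\|_-=\|A_-^{1/2}y\|.$$

Then $\|y\|\le\sqrt L\|y\|_+$ and $\|y\|\le\|y\|_-/\sqrt\mu$.

Apply Lemma 1 to $A_+$ and to $A_-^{-1}$. With probability at least $1-\delta$, we obtain $J=N-N^T=\tilde N-\tilde N^T$ with

$$|\langle y,Nz\rangle|\le\sqrt\alpha\,\|y\|_+\|z\|,\qquad|\langle y,\tilde Nz\rangle|\le\sqrt\beta\,\|y\|_-\|z\|\qquad\forall y,z.\tag{6}$$

The rest of the proof is deterministic.

The function $f\circ A_+^{-1/2}$ is convex with a $1$-Lipschitz gradient. The standard inequality for such functions (Nesterov, 2004, Theorem 2.1.5) reads, in our coordinates,

$$f(x')-f(x)\le\langle\nabla f(x'),x'-x\rangle-\tfrac12\|\nabla f(x')-\nabla f(x)\|_+^2.\tag{7}$$

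Taking $x'=0$, using the lower Hessian bound, and using convexity give, respectively,

$$\|\nabla f(x)\|_+^2\le2f(x),\qquad\|x\|_-^2\le2f(x),\qquad f(x)\le\langle x,\nabla f(x)\rangle.\tag{8}$$

Below, $x$ and $x'$ are consecutive iterates, $g=\nabla f(x)$, and $\Delta=\nabla f(x')-g$.

**A Corrected Loss That Decreases** Define

$$E(x)=f(x)-r\langle\nabla f(x),N\nabla f(x)\rangle.$$

By (6) and (8), the correction has modulus at most $r\sqrt{\alpha L}\,\|g\|_+^2\le f(x)/4$. Hence

$$\tfrac34f\le E\le\tfrac54f.\tag{9}$$

From $J=N-N^T$ we get the identity

$$\langle\Delta,Jg\rangle+\langle g+\Delta,N(g+\Delta)\rangle-\langle g,Ng\rangle=\langle\Delta,N(2g+\Delta)\rangle.$$

Insert $x'-x=-\eta g-rJg$ into (7), and use $\langle g,Jg\rangle=0$ and this identity:

$$E(x')-E(x)\le-\eta\|g\|^2-\eta\langle\Delta,g\rangle-r\langle\Delta,N(2g+\Delta)\rangle-\tfrac12\|\Delta\|_+^2.$$

Write $a=\sqrt\eta\|g\|$ and $b=\|\Delta\|_+$. Our step sizes satisfy $\sqrt{\eta L}=1/2$ and $r\sqrt\alpha=\sqrt\eta/4$. The second term on the right is therefore at most $ab/2$. By (6), the third is at most $ab/2+b^2/8$. Consequently,

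$$E(x')-E(x)\le-a^2+ab-\tfrac38b^2\le-\tfrac13\eta\|g\|^2.$$

Together with (9), this gives

$$f(x_t)\le\tfrac53f(x_s)\quad(s\le t),\qquad\sum_{t\ge0}\|\nabla f(x_t)\|^2\le15Lf(x_0).\tag{10}$$

This proves part i).

**A Corrected Distance That Controls the Loss** Let $\omega^2=\eta^2+r^2$ and $d=x'-x$. Since $J^2=-I$, we have $\|d\|=\omega\|g\|$ and $\omega^2g=-(\eta I-rJ)d$. Define

$$W(x)=\omega^{-2}\Big(\frac\eta2\|x\|^2+r\langle x,\tilde Nx\rangle\Big).$$

We have $\eta/\omega^2\le\eta/r^2=16\alpha$ and $r/\omega^2\le1/r=8\sqrt{L\alpha}$. By (6) and (8),

$$|W(x)|\le\Big(\frac{16\alpha}\mu+16\sqrt{\frac\alpha\mu\,L\beta}\Big)f(x)\le24\Gamma f(x).\tag{11}$$

From $J=\tilde N-\tilde N^T$ we get

$$\langle x,Jd\rangle+\langle x',\tilde Nx'\rangle-\langle x,\tilde Nx\rangle=\langle x+x',\tilde Nd\rangle.$$

Combining this with $\omega^2\langle x,g\rangle=-\eta\langle x,d\rangle+r\langle x,Jd\rangle$ yields the exact relation

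$$W(x')-W(x)+\langle x,g\rangle=\frac\eta2\|g\|^2+\frac r{\omega^2}\langle x+x',\tilde Nd\rangle.$$

By (8) and (10), $\|x+x'\|_-\le(\sqrt2+\sqrt{10/3})\sqrt{f(x)}\le\sqrt{12f(x)}$. By (6) and $r\le\omega$, the last term is at most

$$\sqrt{12\beta f(x)}\,\|g\|\le\tfrac12f(x)+6\beta\|g\|^2.$$

Using $\langle x,g\rangle\ge f(x)$, we arrive at

$$\tfrac12f(x)\le W(x)-W(x')+\big(\tfrac\eta2+6\beta\big)\|g\|^2.\tag{12}$$

**Summation** Sum (12) over the first $t$ steps, and apply (10) and (11):

$$\frac12\sum_{s<t}f(x_s)\le\Big(24\Gamma\cdot\frac83+\frac{15}8+90L\beta\Big)f(x_0)\le156\Gamma f(x_0).$$

Each $f(x_s)$ is at least $\frac35f(x_t)$, so $f(x_t)\le520\Gamma f(x_0)/t$. The loss therefore halves in $\lceil1040\Gamma\rceil\le1041\Gamma$ steps from any starting point. Applying this to successive blocks of steps, and part i) to the remaining steps, proves part ii). ∎

**Corollaries 1 and 2:** In Corollary 1,

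$$\frac{\operatorname{tr}A_+}n\le2\sqrt{\mu L}+\frac L{\sqrt\kappa}=3\sqrt{\mu L},\qquad\frac{\operatorname{tr}A_-^{-1}}n\le\frac2{\sqrt{\mu L}}+\frac1{\mu\sqrt\kappa}=\frac3{\sqrt{\mu L}}.$$

In Corollary 2, take $A_\pm=A$. Then $\operatorname{avg}(A)=\mu$ and $\operatorname{avg}(A^{-1})=1/L$. ∎

### A.2 THEOREM 2

**Lemma 2:** For every $\delta\in(0,1)$ there is $c_\delta\in(0,1]$ with the following property. For every $k\ge1$, every real $k\times k$ matrix $X$ and a uniform unit vector $u\in\mathbb R^k$,

$$\Pr\big[\,|u^TXu|\ge c_\delta|\operatorname{tr}X|/k\,\big]\ge1-\delta.$$

**Proof:** We may assume $\operatorname{tr}X\ne0$. Write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian. By Carbery & Wright (2001), every nonzero real polynomial $p$ of degree at most two satisfies $\Pr[|p(\xi)|\le t\,\mathbb E|p(\xi)|]\le C\sqrt t$. Apply this to $p(\xi)=\xi^TX\xi$, for which $\mathbb E|p(\xi)|\ge|\operatorname{tr}X|$, choosing $t$ so that $C\sqrt t\le\delta/2$. By Markov's inequality, $\|\xi\|^2\le2k/\delta$ with probability at least $1-\delta/2$. ∎

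We also use Landau's theorem (see Hempel, 1979): if $\psi$ is holomorphic on the unit disc, omits the values $0$ and $1$, and has $\psi(0)=-1$, then $|\psi'(0)|\le C$.

**Proof of Theorem 2:**

Call $A$ *admissible* if $\mu I\preceq A\preceq LI$, $\operatorname{avg}(A)\le m$ and $\operatorname{avg}(A^{-1})\le1/h$. We use the hypothesis only for these matrices.

**The Bound $m/\mu\le C/\varepsilon$** This is trivial for $m=\mu$, so let $m>\mu$. Draw a uniform unit vector $v$ independently of $M$, and consider

$$A_a=mI-(m-a)vv^T,\qquad a\in\Big\{\mu,\ \frac{2\mu m}{m+\mu},\ m\Big\}.$$

All three are admissible, since $\mu\le a\le m$, $\operatorname{avg}(A_a)\le m$ and $\operatorname{avg}(A_a^{-1})=1/m\le1/h$. With probability at least $7/10$, all three satisfy $\rho(I-MA_a)\le1-\varepsilon$. On this event, $D=M^{-1}$ exists. By Lemma 2, applied conditionally on $M$, we can fix an outcome in this event for which also $|v^TDv|\ge c|\operatorname{tr}D|/n$.

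Every $\lambda$ with $|1-\lambda|\le1-\varepsilon$ satisfies $\operatorname{Re}(1/\lambda)\ge1/2$ and $|\lambda|\ge\varepsilon$. The first property, applied to the eigenvalues of $MA_m=mM$, gives $\operatorname{tr}D\ge nm/2$. Hence

$$|v^TDv|\ge cm/2.\tag{13}$$

The second property shows that $\det(A_a-\lambda D)\ne0$ for $|\lambda|<\varepsilon$ and all three $a$. In particular,

$$\varphi(\lambda)=m\,v^T(mI-\lambda D)^{-1}v-1$$

is holomorphic on this disc, with $\varphi(0)=0$ and $\varphi'(0)=v^TDv/m$. The matrix determinant lemma gives

$$\det(A_a-\lambda D)=\det(mI-\lambda D)\Big(1-\frac{m-a}m\big(1+\varphi(\lambda)\big)\Big).$$

Thus $\varphi$ omits $a/(m-a)$ for the first two choices of $a$. These values are $w=\mu/(m-\mu)$ and $2w$. Landau's theorem applies to $\psi(z)=\varphi(\varepsilon z)/w-1$ and gives

$$\varepsilon\,\frac{|v^TDv|}m\le C\frac\mu{m-\mu}.$$

With (13) and $\varepsilon\le1$, this proves $m/\mu\le C/\varepsilon$.

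**The Bound $L/h\le C/\varepsilon$** Put $\theta=\varepsilon(2-\varepsilon)$. The map $\lambda\mapsto\theta/\lambda$ preserves the disc $|1-\lambda|\le1-\varepsilon$, whose diameter on the real axis is $[\varepsilon,2-\varepsilon]$. Hence

$$\rho(I-MA)\le1-\varepsilon\quad\Longrightarrow\quad\rho(I-\theta M^{-1}A^{-1})\le1-\varepsilon.$$

Moreover, $A$ is admissible for $(\mu,h,m,L)$ exactly when $A^{-1}$ is admissible for $(1/L,1/m,1/h,1/\mu)$. The random matrix $\theta M^{-1}$, defined as $0$ when $M$ is singular, therefore satisfies the hypothesis for the latter parameters. The first bound now reads $L/h\le C/\varepsilon$. ∎

### A.3 THEOREM 3

**Proof:**

By independence, we may fix a deterministic $M$ for which (4) holds with probability at least $1/2$ over the basis. Write

$$|X|^2=\frac{\|X\|_F^2}n,\qquad\tau(X)=\frac{\operatorname{tr}X}n,\qquad B=A^{1/2}MA^{1/2}.$$

Set $\delta=1/40$. The auxiliary events used below fail with total probability at most $15\delta<1/2$. Some basis therefore satisfies all of them together with (4).

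**Two Symmetric Sets of Constraints** Condition (4) says that $\|(I-B)^t\|\le Ke^{-t/T}$ for all $t$. Thus $\|B\|\le2K$, and summing the powers shows that $B$ is invertible with $\|B^{-1}\|\le2KT$. Every eigenvalue $\lambda$ of $B$ satisfies $|1-\lambda|\le e^{-1/T}$. Hence $|\lambda|^2\le2\operatorname{Re}\lambda$ and $\operatorname{Re}\lambda\ge1/(2T)$. The properties

$$\|B\|\le2K,\qquad|\lambda|^2\le2\operatorname{Re}\lambda\ \text{ for all eigenvalues }\lambda\text{ of }B\tag{14}$$

therefore also hold for $B^{-1}/T$. This matrix arises in the same way as $B$ from the *dual pair* $(A^{-1},M^{-1}/T)$, for which $L$ and $m$ become $1/\mu$ and $1/h$. By Cauchy–Schwarz,

$$|M|\,|M^{-1}|\ge\tau(MM^{-1})=1.\tag{15}$$

**Size of a Column** Fix $i$ with $a_i\ge m/2$, and let $z$ be the component of $Mu_i$ orthogonal to $u_i$. Then

$$\|Bu_i\|^2=a_i\Big(a_i\langle u_i,Mu_i\rangle^2+\sum_{j\ne i}a_j\langle u_j,z\rangle^2\Big).$$

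Given $u_i$, the vector $(\langle u_j,z\rangle)_{j\ne i}$ is uniform on the sphere of radius $\|z\|$. The mean of $(a_j)_{j\ne i}$ is at least $m$. By Lemma 2, the sum is at least $c_\delta m\|z\|^2$ with probability at least $1-\delta$. Lemma 2 also gives $\|Mu_i\|^2\ge c_\delta|M|^2$ with probability at least $1-\delta$. So, with probability at least $1-2\delta$,

$$\|Bu_i\|^2\ge\tfrac12c_\delta^2\,a_i\,m\,|M|^2.\tag{16}$$

**Part i)** Take $i=1$ in (16). With (14), this gives $Lm|M|^2\le CK^2$. For the dual pair, it gives $|M^{-1}|^2\le CK^2T^2\mu h$. Multiplying and using (15) yields $Lm/(\mu h)\le CK^4T^2$.

**Part ii)** Here $\operatorname{tr}B=\eta\operatorname{tr}A$, and the eigenvalues of $B$ have positive real parts, so $\eta>0$. The symmetric parts of $M$ and $M^{-1}$ are $\eta I$ and $\eta M^{-T}M^{-1}$. Both are positive definite, and

$$\tau(M)=\eta,\qquad\tau(M^{-1})=\eta|M^{-1}|^2.\tag{17}$$

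The following estimate uses only (14), (16) and positivity of the symmetric part, so it also applies to the dual pair. With $B_s=(B+B^T)/2\succeq0$,

$$\|B\|_F^2=2\|B_s\|_F^2-\operatorname{tr}B^2\le2\|B\|\operatorname{tr}B+\sum_\lambda|\lambda|^2\le6K\operatorname{tr}B.$$

The variable $\operatorname{tr}B$ is nonnegative for every basis and has mean $\tau(M)\operatorname{tr}A$. Thus $\operatorname{tr}B\le\tau(M)\operatorname{tr}A/\delta$ with probability at least $1-\delta$.

For a lower bound, note that $m\le\operatorname{tr}A/n$. The indices with $a_i\ge m/2$ therefore carry at least half of $\operatorname{tr}A$. By Markov's inequality, with probability at least $1-4\delta$, those among them that violate (16) carry at most half of their total weight. Summing (16) over the others gives $\|B\|_F^2\ge c\,m|M|^2\operatorname{tr}A$.

Combining these estimates, for the original and for the dual pair, we obtain

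$$m|M|^2\le CK\tau(M),\qquad|M^{-1}|^2\le CKTh\,\tau(M^{-1}).\tag{18}$$

By (17), the second inequality says $1\le CKTh\eta$. Also $\eta L=\langle u_1,Bu_1\rangle\le2K$. Hence $L/h\le CK^2T$.

By (17), (15) and the first inequality in (18),

$$\tau(M^{-1})\ge\frac\eta{|M|^2}\ge\frac{m}{CK}.$$

Finally, Lemma 2 gives, with probability at least $1-\delta$,

$$c_\delta\,\frac{\tau(M^{-1})}\mu\le\frac{\langle u_n,M^{-1}u_n\rangle}\mu=\langle u_n,B^{-1}u_n\rangle.$$

The right side is at most $2KT$. Hence $m/\mu\le CK^2T$, and adding the two bounds proves part ii). ∎
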